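# A DESCENT-LEMMA PROOF FOR DECENTRALIZED LEARNING WITH DISCOUNTED ERROR FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In decentralized learning, nodes train a shared model by sending compressed messages to their neighbors. The recent method A-DEFEAT-GT combines discounted error feedback with gradient tracking, and its non-convex rate depends on the spectral gap only through $\rho^{-2/3}$ and $\rho^{-1}$. The known proof diagonalizes the network, bounds transfer functions by Parseval's identity, and unrolls the tracker recursion. We prove the same theorem, with the same stepsize, from the descent lemma for smooth functions. After a change of variables, the model, the tracker, and the network average each perform perturbed gradient descent, so one inequality controls all three. One stability hypothesis turns out to be redundant. A short addition proves the companion theorem for the one-message variant A-DEFEAT.

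## 1 INTRODUCTION

Decentralized optimization replaces a central server by communication along the edges of a graph. Compression makes this communication cheaper, error feedback returns what the compressor dropped, and gradient tracking compensates for differences among the local objectives. Each mechanism has its own error, and these errors feed into one another.

The difficulty is to bound them without losing powers of the spectral gap $\rho$. Anonymous (2026), which we call the *source paper*, achieves this for its algorithms A-DEFEAT-GT and A-DEFEAT. It observes that residuals and gradient noise enter the recursions as differences of consecutive terms, and it exploits that cancellation in the frequency domain. This suggests a question.

*Is the elementary inequality behind gradient descent already enough to control consensus, compression, and tracking at this rate?*

We show that it is. Our contributions are the following.

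- We prove the source paper's main result, its Theorem 4.1, at full strength. The proof applies one inequality, Lemma A.2, five times. It uses no transforms, eigenmode calculations, or unrolled recursions.
- We show that the tracker stability margin, assumed separately in the source paper, follows from the model stability margin.
- We reuse two of the three proof steps to obtain the source paper's Theorem 4.2 for A-DEFEAT.

## 2 RELATED WORKS

Koloskova et al. (2019) introduced CHOCO-Gossip for contractive compressors. BEER (Zhao et al., 2022) and MoTEF (Islamov et al., 2025) add tracking and combine one-step error estimates, which gives $T^{-1}$ terms of order $\rho^{-3}$. Alghunaim & Yuan (2026) obtain $\rho^{-2}$ for a compressed exact-diffusion method. Without compression, Koloskova et al. (2021) reach $\rho^{-1}$, up to logarithms, through contraction over blocks of iterations. These results concern other algorithms. The only proof we know of the theorems below is the source paper's.

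That proof is the closest earlier work, and we keep several of its ingredients: the norm summed over time, the clipping bounds, the residual-corrected average, and the order of model, tracker, and objective estimates. The algorithms, margins, and stepsizes are also due to the source paper. Closing a loop of norm bounds for gradient tracking goes back to the small-gain analysis of Nedić et al. (2017).

Our other tools are also known. Lemma A.2(a) is the summed form of Lemma 2 of Li et al. (2021), and part (b) is a dissipation argument in the sense of Willems (1972). Gossip is commonly viewed as gradient descent on a Laplacian quadratic, as in Yuan et al. (2016). Adding the residual to the iterate is standard for error feedback (Stich et al., 2018; Karimireddy et al., 2019; Gruntkowska et al., 2023). Norms weighted by the Laplacian pseudo-inverse appear in primal-dual analyses such as Li et al. (2019). Our contribution is to choose variables in which this one lemma replaces the source paper's filter analysis and still covers its stability margin and stepsize.

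## 3 PROBLEM FORMULATION AND ASSUMPTIONS

The goal is to minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^N$, where $n\ge2$ and $f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}F_i(x;\zeta)$. Samples are independent of the past and across nodes. Put $J=\mathbf 1\mathbf 1^\top/n$ and $\Pi=I-J$. The assumptions are those of the source paper.

**Assumption 3.1 (Connectivity matrix).** The matrix $W$ is nonnegative, symmetric, and doubly stochastic, and $\rho:=1-\|W-J\|_2>0$.

Write $\mathcal L=I-W$, $\mu=\|\mathcal L\|_2$, and $\nu=2-\mu>0$. The kernel of $\mathcal L$ is spanned by $\mathbf 1$, and its other eigenvalues lie in $[\rho,\mu]$.

**Definition 3.2 (Contractive compressor).** For some $\beta\in[0,1)$ and all $b$, $\mathbb E\|\mathcal C(b)-b\|^2\le\beta\|b\|^2$. Every call uses fresh randomness.

**Assumption 3.3 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f\ge f^*>-\infty$. We write $\Delta=f(x_0)-f^*$.

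**Assumption 3.4 (Unbiased stochastic gradients).** For all $i$ and $x$, $\nabla F_i(x;\zeta)$ has mean $\nabla f_i(x)$, and $\mathbb E\|\nabla F_i(x;\zeta)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 3.5 (Bounded gradient divergence, for A-DEFEAT only).** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\epsilon^2$.

## 4 ALGORITHMS AND CONVERGENCE ANALYSIS

We recall the source paper's algorithms with consensus gain $\omega=1$, as in its theorems. Column $i$ of $X_t$, $E_t$, and $U_t$ holds node $i$'s model $x_t^i$, residual $e_t^i$, and direction $u_t^i$. Column $i$ of $G_t$ is $\nabla F_i(x_t^i;\zeta_t^i)$, and column $i$ of $F_t$ is $\nabla f_i(x_t^i)$. A bar denotes the mean of the columns, and $\mathcal C$ acts columnwise.

### 4.1 Adaptive clipping

Let $g=1-1/\sqrt2$. The coefficient $\gamma_t^i$ is the ratio $\eta\|u_t^i\|/\|e_t^i\|$ clipped to $[g,2-g]$, and it equals $1$ if $e_t^i=0$. Let $\Gamma_t=\operatorname{diag}(\gamma_t^1,\dots,\gamma_t^n)$.

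### 4.2 A-DEFEAT-GT

From $X_0=x_0\mathbf 1^\top$ and $E_0=0$, the model evolves by

$$
\begin{aligned}
B_t&=-X_t\mathcal L-\eta U_t+E_t\Gamma_t,\\
X_{t+1}&=X_t+\mathcal C(B_t),\\
E_{t+1}&=B_t-\mathcal C(B_t)+E_t(I-\Gamma_t).
\end{aligned}\tag{1}
$$

From $U_0=G_0$ and $\widehat U_0=0$, the tracker evolves by

$$
U_{t+1}=U_t-\tau\widehat U_t\mathcal L+G_{t+1}-G_t,\qquad
\widehat U_{t+1}=\widehat U_t+\mathcal C(U_{t+1}-\widehat U_t).\tag{2}
$$

### 4.3 A-DEFEAT

The one-message variant runs (1) with $U_t=G_t$ and omits (2).

### 4.4 Convergence Analysis

Let $\mathcal R_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2$ and $\mathcal J_0=\mathbb E\|G_0\|_F^2/n$. With $s=\sqrt\beta$ and $h=2/\nu$, the source paper's stability margins are

$$
\vartheta=g-s(h\mu+g),\qquad m=1-s(1+2\tau\mu).
$$

Since $h\ge1$ and $1/g>2$, every $\tau\le1$ satisfies

$$
m\ \ge\ 1-s-sh\mu/g\ =\ \vartheta/g.\tag{3}
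$$

We can therefore omit the source paper's hypothesis on $m$. Below, $\Omega(1)$ denotes a fixed positive lower bound, and hidden constants depend only on that bound.

**Theorem 4.1 (A-DEFEAT-GT; Anonymous, 2026).** *Suppose Assumptions 3.1, 3.3, and 3.4 hold and the compressor satisfies Definition 3.2. Let $0<\tau\le\min\{1,1/\mu\}$ and $\min\{\nu,\vartheta,\tau\}=\Omega(1)$. For any positive $D\ge\Delta$, A-DEFEAT-GT with the source paper's stepsize (13) satisfies*

$$
\mathcal R_T=O\!\left(\frac{\sigma\sqrt{LD}}{\sqrt{nT}}+\frac{(LD\sigma)^{2/3}}{\rho^{2/3}T^{2/3}}+\frac{LD+\mathcal J_0}{\rho T}\right).
$$

**Main proof idea.** A nonnegative function cannot decrease by more than its initial value. For perturbed gradient descent, this bounds the steps and the gradients in terms of the perturbations and that initial value. The bound involves smoothness but not strong convexity, so for a gossip step it costs no power of $\rho$. With $\varphi_M(Z)=\frac12\langle ZM,Z\rangle_F$, we apply it as follows.

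| Sequence | Descends on | Quantity bounded |
|---|---|---|
| Model plus residual, $X+E$ | $\varphi_{\mathcal L}$ | Model residual and model steps |
| Gossip driven by $E$ | $\varphi_{\mathcal L}$ | Disagreement caused by compression |
| Tracker $U$ | $\varphi_{\tau\mathcal L}$ | Tracker compression error |
| $(U-G+F)(\tau\mathcal L)^\dagger$ | $\varphi_{\tau\mathcal L}$ | Tracker disagreement |
| Average $\bar x+\bar e$ | $\eta(f-f^*)$ | Gradient norm |

The first four rows, together with one use of $\|W-J\|_2=1-\rho$, replace the fourteen gain estimates in the source paper's equations 22, 27, and 28. They also remove the transfer-function bounds and the tracker expansion behind those estimates, its equations 20 and 26. Appendix B gives the proof.

**Theorem 4.2 (A-DEFEAT; Anonymous, 2026).** *Suppose Assumptions 3.1 and 3.3–3.5 hold, the compressor satisfies Definition 3.2, and $\min\{\nu,\vartheta\}=\Omega(1)$. For any positive $D\ge\Delta$, A-DEFEAT with the source paper's stepsize (15) satisfies*

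$$
\mathcal R_T=O\!\left(\frac{\sigma\sqrt{LD}}{\sqrt{nT}}+\frac{(LD)^{2/3}}{T^{2/3}}\Big(\frac{\sigma^2}{\rho}+\frac{\epsilon^2}{\rho^2}\Big)^{1/3}+\frac{LD}{\rho T}\right).
$$

Appendix C gives the proof. As in the source paper, both theorems extend to a gain $0<\omega\le1$ on replacing $W$ by $(1-\omega)I+\omega W$ throughout.

## 5 CONCLUSION

The guarantees for A-DEFEAT-GT and A-DEFEAT follow from the descent lemma applied to the objective and to Laplacian quadratics. The rates are unchanged, and the model margin $\vartheta$ must still be positive. The separate tracker margin is unnecessary.

## A CLIPPING AND DESCENT BOUNDS

For sequences of random $N\times n$ matrices, define

$$
\langle Z,Z'\rangle_T=\frac1{nT}\sum_{t=0}^{T-1}\mathbb E\langle Z_t,Z_t'\rangle_F,\qquad
\|Z\|_T^2=\langle Z,Z\rangle_T,\qquad Z_t^+=Z_{t+1},\qquad \delta Z=Z^+-Z.
$$

We identify a vector $z$ with the matrix $z\mathbf 1^\top$, so that $\bar Z=ZJ$ and $\mathcal R_T=\|\nabla f(\bar x)\|_T^2$. The compressor and the gradient oracle preserve square integrability, so by induction all norms below are finite.

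Conditioning on the input gives $\|Z-\mathcal C(Z)\|_T\le s\|Z\|_T$ for each sequence that the algorithms compress. The noise $\Xi_t=G_t-F_t$ has mean zero given everything generated before $G_t$, which includes $X_t$ and $E_t$. Assumption 3.4 and independence across nodes give $\|\Xi\|_T\le\sigma$, $\|\delta\Xi\|_T\le2\sigma$, and $\|\bar\Xi\|_T^2\le\sigma^2/n$.

**Lemma A.1 (Clipping).** *We have $\|E\Gamma\|_T\le\eta\|U\|_T+g\|E\|_T$ and $\|E(I-\Gamma)\|_T\le(1-g)\|E\|_T$.*

*Proof.* In each column, $\gamma_t^i\|e_t^i\|\le\max\{\eta\|u_t^i\|,\,g\|e_t^i\|\}$ and $|1-\gamma_t^i|\le1-g$. ∎

**Lemma A.2 (Perturbed descent).** *Let $\varphi:\mathbb R^{N\times n}\to[0,\infty)$ have a $b$-Lipschitz gradient, and let square-integrable sequences $Z,Q$ satisfy $\delta Z=-\nabla\varphi(Z)+Q$.*

*(a) We have $\|\nabla\varphi(Z)\|_T^2+(1-b)\|\delta Z\|_T^2\le\|Q\|_T^2+\frac{2}{nT}\mathbb E\varphi(Z_0)$.*

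*(b) If $b<2$ and $\varphi(Z_0)=0$, then $\|\delta Z\|_T\le\frac{2}{2-b}\|Q\|_T$.*

*Proof.* Smoothness gives $\varphi(Z_{t+1})\le\varphi(Z_t)+\langle\nabla\varphi(Z_t),\delta Z_t\rangle_F+\frac b2\|\delta Z_t\|_F^2$. Sum over $t<T$, use $\varphi(Z_T)\ge0$, and take expectations:

$$
0\le\tfrac{2}{nT}\mathbb E\varphi(Z_0)+2\langle\nabla\varphi(Z),\delta Z\rangle_T+b\|\delta Z\|_T^2 .
$$

Since $Q=\nabla\varphi(Z)+\delta Z$, the middle term equals $\|Q\|_T^2-\|\nabla\varphi(Z)\|_T^2-\|\delta Z\|_T^2$, which gives (a). It also equals $2\langle Q,\delta Z\rangle_T-2\|\delta Z\|_T^2$, which gives (b) by Cauchy–Schwarz. ∎

For symmetric $M\succeq0$, the function $\varphi_M(Z)=\frac12\langle ZM,Z\rangle_F$ has gradient $ZM$. The lemma applies to it with any $b\ge\|M\|_2$.

## B PROOF FOR A-DEFEAT-GT

### B.1 Finite-horizon guarantee

We use four constants that occur in the source paper's stepsize:

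$$
C=\frac{s\max\{3,h+1\}}{\vartheta},\qquad K=\frac1\rho+hC,\qquad v=h(1+2C),\qquad A=\frac1{\tau\rho}+\frac{2s}m .
$$

Noise and initialization enter through

$$
c=\Big(2+\frac{4s}m\Big)\sigma+\frac{2j}m+\frac{j_\Pi}{\sqrt{\tau\rho}},\qquad
j=\sqrt{\frac{\mathcal J_0}T},\qquad j_\Pi=\frac{\|F_0\Pi\|_F}{\sqrt{nT}}.
$$

Since $F_0=\mathbb EG_0$, Jensen's inequality gives $j_\Pi\le j$.

**Theorem B.1.** *Under Assumptions 3.1, 3.3, 3.4 and Definition 3.2, let $\vartheta>0$ and $0<\tau\le\min\{1,1/\mu\}$. If $\eta>0$, $\eta LK\le\frac13$, and $\eta LAv\le\frac12$, then for every $T\ge1$, A-DEFEAT-GT satisfies*

$$
\mathcal R_T\le\frac{4\Delta}{\eta T}+\frac{2\eta L\sigma^2}{n}+18(\eta LKc)^2.\tag{4}
$$

*Proof.* By (3), $m>0$. Put $Y=X+E$ and $y=\bar Y$, and write

$$
u=\|U\|_T,\qquad e=\|E^+\|_T,\qquad p=\|X-y\|_T .
$$

Since $E_0=0$, we have $\|E\|_T\le e$.

**Step 1. The model.** Adding the last two lines of (1) gives

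$$
\delta Y=B-E\Gamma=-Y\mathcal L+(E\mathcal L-\eta U).\tag{5}
$$

As $\varphi_{\mathcal L}(Y_0)=0$, Lemma A.2(b) with $b=\mu$ yields $\|\delta Y\|_T\le h(\mu e+\eta u)$. The compressor's input is $B=\delta Y+E\Gamma$. The last line of (1) and Lemma A.1 therefore give

$$
e\le s\big(h\mu e+h\eta u+\eta u+ge\big)+(1-g)e,
$$

that is, $\vartheta e\le s(h+1)\eta u$. Using $h\mu+2=2h$, we conclude that

$$
e\le C\eta u,\qquad \|\delta X\|_T\le\|\delta Y\|_T+2e\le h(\eta u+2e)\le v\eta u.\tag{6}
$$

To bound $p$, define $Z$ by $Z_0=0$ and $\delta Z=-Z\mathcal L+E$. Lemma A.2(b) gives $\|\delta Z\|_T\le he$. By (5), the residual cancels from the recursion for $P=Y\Pi-Z\mathcal L$:

$$
P^+=P(W-J)-\eta U\Pi,\qquad P_0=0.\tag{7}
$$

Here we used $PJ=0$. Thus $\|P\|_T\le\|P^+\|_T\le(1-\rho)\|P\|_T+\eta u$, so $\|P\|_T\le\eta u/\rho$. Since $X-y=Y\Pi-E=P-\delta Z$,

$$
p\le\|P\|_T+hC\eta u\le K\eta u.\tag{8}
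$$

**Step 2. The tracker.** Let $M=\tau\mathcal L$, so that $\|M\|_2=\tau\mu\le1$. With $R=U-\widehat U$ and $r=\|R\|_T$, the first update in (2) reads

$$
\delta U=-UM+(RM+\delta G).\tag{9}
$$

Lemma A.2(a) for $\varphi_M$ with $b=1$ gives $\|UM\|_T\le\|RM+\delta G\|_T+j$. Hence $\|\delta U\|_T\le2\tau\mu r+2\|\delta G\|_T+j$. By (2), $R^+$ is the error made in compressing $R+\delta U$, and $R_0=G_0$. So $r\le j+s(r+\|\delta U\|_T)$, and therefore

$$
mr\le2j+2s\|\delta G\|_T\le 2j+2s\|\delta F\|_T+4s\sigma.\tag{10}
$$

Next let $S=(U-\Xi)M^\dagger$, where the pseudo-inverse satisfies $MM^\dagger=M^\dagger M=\Pi$ and $\|M^\dagger\|_2\le1/(\tau\rho)$. Then $SM=(U-\Xi)\Pi$. Subtracting $\delta\Xi$ from (9) and multiplying by $M^\dagger$ gives

$$
\delta S=-SM+\big((R-\Xi)\Pi+(\delta F)M^\dagger\big).
$$

Also $S_0=F_0M^\dagger$, so $2\varphi_M(S_0)\le\|F_0\Pi\|_F^2/(\tau\rho)$. Lemma A.2(a) with $b=1$, followed by (10), gives

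$$
\|U\Pi\|_T\le\sigma+\|SM\|_T\le2\sigma+r+\frac{\|\delta F\|_T}{\tau\rho}+\frac{j_\Pi}{\sqrt{\tau\rho}}\le A\|\delta F\|_T+c .
$$

By smoothness and (6), $A\|\delta F\|_T\le ALv\eta u\le u/2$. Averaging (9) and using $U_0=G_0$ shows that $\bar U=\bar G$. Consequently,

$$
u^2=\|U\Pi\|_T^2+\|\bar G\|_T^2\le\tfrac12u^2+2c^2+\|\bar F\|_T^2+\sigma^2/n .
$$

Since $\sigma\le c/2$, this gives

$$
u^2\le2\|\bar F\|_T^2+\tfrac92c^2.\tag{11}
$$

**Step 3. The objective.** Averaging (5) gives $\delta y=-\eta\bar G$, with $y_0=x_0$. Apply Lemma A.2(a) to $y$ with $\varphi([z^1,\dots,z^n])=\eta\sum_i(f(z^i)-f^*)$ and $b=\eta L$. After division by $\eta^2$,

$$
\|\nabla f(y)\|_T^2+(1-\eta L)\|\bar G\|_T^2\le\|\nabla f(y)-\bar G\|_T^2+\frac{2\Delta}{\eta T}.
$$

The noise $\bar\Xi=\bar G-\bar F$ is orthogonal to both $\bar F$ and $\nabla f(y)$. Replacing $\bar G$ by $\bar F$ on both sides therefore adds $\eta L\|\bar\Xi\|_T^2\le\eta L\sigma^2/n$ to the right side.

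Smoothness and Jensen's inequality bound both $\|\nabla f(y)-\bar F\|_T$ and $\|\nabla f(y)-\nabla f(\bar x)\|_T$ by $Lp$. In particular, $\mathcal R_T\le2\|\nabla f(y)\|_T^2+2L^2p^2$, and so

$$
\mathcal R_T+2(1-\eta L)\|\bar F\|_T^2\le\frac{4\Delta}{\eta T}+\frac{2\eta L\sigma^2}n+4L^2p^2.\tag{12}
$$

By (8), (11), and $\eta LK\le\frac13$,

$$
4L^2p^2\le\tfrac89\|\bar F\|_T^2+18(\eta LKc)^2 .
$$

Since $K\ge1$, we have $2(1-\eta L)\ge\frac43$. The terms in $\bar F$ can be dropped, which proves (4). ∎

### B.2 Stepsize substitution and interpretation

*Proof of Theorem 4.1.* In our notation, the stepsize in the source paper's equation 34 is

$$
\eta=\min\left\{\frac1{4L},\ \frac1{2LAv},\ \frac1{L\sqrt{192H}},\ \sqrt{\frac{2nD}{L\sigma^2T}},\ \Big(\frac{D}{12L^2H(B_{\rm GT}^2+1)\sigma^2T}\Big)^{1/3}\right\},\tag{13}
$$

where $H=\frac12K^2+C^2$ and $B_{\rm GT}=\frac{2}{2-\tau\mu}\big(1+\frac{2s}m\big)$. Entries with a zero denominator are omitted. The second and third entries give $\eta LAv\le\frac12$ and $\eta LK\le1/\sqrt{96}$, so Theorem B.1 applies.

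By (3) and the hypotheses, $h,C,v,B_{\rm GT}$ are $O(1)$, while $K,A,\sqrt H$ are $\Theta(1/\rho)$. Also $c^2=O(\sigma^2+\mathcal J_0/(\rho T))$. Set $V=\sigma^2/\rho^2$, and use $\eta LK\le1$ in the initialization term. Then (4) and (13) become

$$
\begin{aligned}
\mathcal R_T&=O\Big(\frac D{\eta T}+\frac{\eta L\sigma^2}n+\eta^2L^2V+\frac{\mathcal J_0}{\rho T}\Big),\\
\eta&=\Theta\Big(\min\Big\{\frac\rho L,\ \sqrt{\frac{nD}{L\sigma^2T}},\ \Big(\frac D{L^2VT}\Big)^{1/3}\Big\}\Big).
\end{aligned}\tag{14}
$$

In the first term, bound $1/\eta$ by the sum of the three reciprocals. In the second and third terms, bound $\eta$ by the second and third entries, respectively. The first three terms then total

$$
O\Big(\frac{LD}{\rho T}+\frac{\sigma\sqrt{LD}}{\sqrt{nT}}+\frac{(LD)^{2/3}V^{1/3}}{T^{2/3}}\Big),
$$

which proves the theorem. ∎

**Comparison of constants.** Theorem B.1 covers every stepsize allowed by the source paper's finite-horizon Theorem D.1. It does not reproduce that theorem's numerical constants, but it loses at most an absolute factor. With $I_0$ as in the source paper's equation 17, we have $K^2\le2H$ and $c\le2(B_{\rm GT}\sigma+I_0/\sqrt{nT})$. The right side of (4) is therefore at most 12 times that of its equation 19, however small the margins are.

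## C PROOF FOR A-DEFEAT

**Theorem C.1.** *Under Assumptions 3.1, 3.3–3.5 and Definition 3.2, let $\vartheta>0$, $0<\eta L\le\rho/3$, and $\eta LhC\le\frac16$. With $c'=K\epsilon+(\rho^{-1/2}+hC)\sigma$, A-DEFEAT satisfies*

$$
\mathcal R_T\le\frac{4\Delta}{\eta T}+\frac{2\eta L\sigma^2}n+32(\eta Lc')^2 .
$$

*Proof.* Equations (5)–(8) and (12) used the updates only through (1) and $\bar U=\bar G$, and required no stepsize restriction. They therefore hold with $U=G$. In (7), the noise $\Xi\Pi$ is orthogonal to $P(W-J)-\eta F\Pi$. By this orthogonality and convexity of the square,

$$
\|P\|_T^2\le\big((1-\rho)\|P\|_T+\eta\|F\Pi\|_T\big)^2+\eta^2\sigma^2\le(1-\rho)\|P\|_T^2+\frac{\eta^2}\rho\|F\Pi\|_T^2+\eta^2\sigma^2 .
$$

Hence $\|P\|_T\le\eta\|F\Pi\|_T/\rho+\eta\sigma/\sqrt\rho$. Comparing $F$ with the local gradients at $y$ gives $\|F\Pi\|_T\le Lp+\epsilon$. Also $u\le\|\bar F\|_T+\|F\Pi\|_T+\sigma$. The first inequality in (8) now yields

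$$
p\le\eta LKp+\eta hC\|\bar F\|_T+\eta c' .
$$

Since $\eta LK\le\frac13+\frac16=\frac12$, we get $Lp\le\frac13\|\bar F\|_T+2\eta Lc'$. Thus $4L^2p^2\le\frac89\|\bar F\|_T^2+32(\eta Lc')^2$. Substituting into (12), with $\eta L\le\frac13$, completes the proof. ∎

*Proof of Theorem 4.2.* The stepsize in the source paper's equation 64 is

$$
\eta=\min\left\{\frac1{2L},\ \frac1{L\sqrt{12(h^2C^2+\rho^{-2})}},\ \frac1{LC\sqrt{48h^2+8}},\ \sqrt{\frac{2nD}{L\sigma^2T}},\ \Big(\frac{2D}{L^2V'T}\Big)^{1/3}\right\},\tag{15}
$$

with the same convention for zero denominators, where

$$
V'=\Big((12h^2+2)C^2+\frac{12}{\rho(2-\rho)}\Big)\sigma^2+\Big((24h^2+4)C^2+\frac{24}{\rho^2}\Big)\epsilon^2 .
$$

The second and third entries give $\eta L\le\rho/\sqrt{12}$ and $\eta LhC\le1/\sqrt{48}$, so Theorem C.1 applies. Put $V=\sigma^2/\rho+\epsilon^2/\rho^2$. Since $h,C=O(1)$, we have $c'^2=O(V)$ and $V'=\Theta(V)$. Thus (14) holds with this $V$ and without the $\mathcal J_0$ term, and the substitution following (14) gives the stated rate. ∎
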